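# Exact counting of correlated memories with a near-linear number of neurons

Claude

*Autonomous unpublished manuscript*

## 1. Methods

**Setting and main result.** Dasgupta, Hattori and Navlakha¹ introduced the *1-2-3-many sketch*, a circuit that counts how often each of $N$ items has occurred. It projects an input randomly onto $m$ cells, lets $k$ of them win a global competition, and multiplies the output weights of the winners by $e^{-\beta}$. Their Theorem 5 assumes that distinct items have similarity at most $\beta/(2N)$ and that $k\ge 12\beta^{-2}\ln(2/\delta)$. It concludes that a stored item seen $f$ times receives the estimate $f$ or $f+1$ with probability at least $1-\delta$.

This hypothesis is expensive when items are correlated. Under Gaussian projections, unit vectors with inner product $\rho$ have similarity about $(k/m)^{1/\kappa}$, where
$$\kappa=\frac{1+\rho}{1-\rho}.$$
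To cover all $N$ items, the theorem therefore asks for roughly $N^{\kappa}\log N$ cells. At $\rho=0.8$, one of the correlation cutoffs in their experiments, $\kappa=9$.

We show that $O(N\log^{\kappa}N)$ cells suffice to count all $N$ items **exactly**, for every fixed $0\le\rho<1$. The layers, competition, learning rule and readout are unchanged. Only the distribution of the projection matrix is different, and it remains independent of the data. Any distribution needs $\Omega(N\log N)$ cells in high dimension, so the power of $N$ is optimal.

| | Theorem 5 of ref. 1 | Theorem 3 below |
|---|---|---|
| Similarity allowed under the base distribution, to cover all items | $O(1/N)$ | $O(1/\log N)$ |
| Cells for all items, Gaussian case | about $N^{\kappa}\log N$ | $O(N\log^{\kappa}N)$ |
| Estimate | $f$ or $f+1$ | $f$ |
| Competition analyzed | threshold approximation | true top-$k$ |

The main tool is a Poisson-type tail bound on the number of separated points in a thin random slab (Theorem 2). We also obtain exact counts from slightly noisy repetitions (Theorem 6).

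**Earlier work.** The sketch extends a neural Bloom filter for novelty detection.² The observation that unshared cells protect a count against arbitrarily many repetitions of other items comes from ref. 1. Conventional and distance-sensitive³ Bloom filters gain confidence by evaluating many independent hash functions. The difficulty here is that all cells take part in a single competition.

Our wiring makes that competition behave like a blocked Bloom filter,⁴ which selects a block and then several cells within it. The block is selected by rounding a planar projection to a vertex of a regular polygon, a hash whose pairwise collision probabilities were computed by Laarhoven.⁵ Pairwise estimates suffice for one query at constant confidence, but they call for about $N^2$ blocks to keep all items apart. Benjamini, Schramm and Sodin⁶ proved a local Poisson limit for random projections of points that are mostly far apart. We need polynomially small tail probabilities, which a limit in distribution does not supply.

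Two ideas in our proof have close precedents. Bounding the load of a bucket through independent tuples is familiar from linear and tabulation hashing.⁷˒⁸ Splitting an arbitrary point set into pseudorandom clusters follows Andoni and Razenshteyn,⁹ although we use the clusters only in the analysis.

## 2. Note 1: The counting scheme

The circuit of ref. 1 has four stages.

- (a) An input $x\in\mathbb R^d$. Positive scaling has no effect, so we take $\|x\|=1$.
- (b) A projection $Mx\in\mathbb R^m$, where $M$ has rows $\theta_1,\dots,\theta_m$.
- (c) A *tag* $z(x)\in\{0,1\}^m$ marking the $k$ largest entries of $Mx$, with ties broken by index. We identify a tag with its set of $k$ cells.
- (d) Weights $w_1,\dots,w_m$, initially 1. Observing $x$ multiplies the weights in its tag by $e^{-\beta}$, where $0<\beta\le1$. The estimate $\hat f(x)$ is the integer nearest to
$$-\frac1\beta\ln\frac{\langle w,z(x)\rangle}{k}.\tag{1}$$

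### 2.1 An alternative distribution for the projection matrix

Let $Q$ be any distribution on $\mathbb R^d$, called the *base distribution*. Given an integer $B\ge8$ and a number $\sigma>0$, the *ring wiring* is generated as follows.

- Draw a $2\times d$ matrix $G$ with independent standard normal entries. For $b\in\mathbb Z_B$, put
$$\phi_b=G^{\mathsf T}\big(\cos(2\pi b/B),\ \sin(2\pi b/B)\big)^{\mathsf T}.$$
- Independently for each cell $j$, draw a uniform *label* $b_j\in\mathbb Z_B$ and, independently, a vector $\zeta_j\sim Q$. Set
$$\theta_j=\phi_{b_j}+\sigma\zeta_j .$$

Given $G$, the rows are i.i.d., as in the original model. The *sector* $b(x)$ of an input is the label that maximizes $\phi_b\cdot x$. For small $\sigma$, the sector decides which label wins, and the vectors $\zeta_j$ decide which cells with that label fire.

For noisy inputs we also use $r$ rings, built from independent matrices $G_1,\dots,G_r$. Labels and sectors then lie in $\mathbb Z_B^r$, and $\phi_b$ is the sum of the $r$ corresponding ring vectors. Two labels are *neighbors* if they differ by $\pm1$ in one coordinate and agree in the others.

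## 3. Note 2: Theoretical analysis

We show that only logarithmically many items share a query's sector. The base distribution then has to distinguish the query from these few items alone.

### 3.1 The similarity function

Fix $0<p<1$. For $\zeta\sim Q$, let $\tau_x=\sup\{y:\Pr(\zeta\cdot x\ge y)\ge p\}$, so that $\Pr(\zeta\cdot x\ge\tau_x)\ge p$. Define
$$s_p(x,v)=\frac1p\Pr(\zeta\cdot x\ge\tau_x\ \text{ and }\ \zeta\cdot v\ge\tau_v).$$
The similarity in ref. 1 is the case $p=k/m$. We will be able to take $p$ much larger.

### 3.2 Two examples

*Gaussian base distribution.* The following is a nonasymptotic upper bound corresponding to the approximation in ref. 1.

**Lemma 1** *Let $Q=N(0,I_d)$, $0\le\rho<1$ and $p\le0.1$. Unit vectors with $x\cdot v\le\rho$ satisfy $s_p(x,v)\le C_\rho\,p^{1/\kappa}$, where $C_\rho=16/\sqrt{1-\rho^2}$.*

*Binary base distribution.* Suppose that, before normalization, inputs are binary with $d_1<d$ ones, and any two share at most $\rho d_1$ ones. Let $Q$ be uniform on binary vectors with $c\le d_1/2$ ones. For $p=\binom{d_1}{c}/\binom dc$, a row reaches its threshold exactly when its support is contained in that of the input. Hence $s_p\le\rho^c$ and $p\ge(d_1/2d)^c$.

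### 3.3 Separated points in a thin slab

**Theorem 2** *For every $0<\gamma\le1$, $a\ge1$ and integer $r\ge1$, there is a constant $C_0\ge1$ with the following property. Let $X$ be a set of at most $N$ unit vectors with pairwise distances at least $\gamma$. Let $x$ be a unit vector, and let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $x^\perp$. Suppose that $1\le u\le a\ln N$ and that the widths $h_v\ge0$ satisfy*
$$\sum_{v\in X}h_v^r\le u,\qquad \max_{v\in X}h_v^r\le\frac{a\ln^2N}{N}.$$
*Then the set $A=\{v\in X:|g_i\cdot v|\le h_v\text{ for all }i\}$ satisfies*
$$\Pr(|A|>C_0u)\le e^{-u}.$$

Up to the constant, this is the bound that would hold if the points entered $A$ independently. Yet they may lie in only $O(\log N)$ dimensions, with many linear dependencies. Separation cannot be dropped: $\sqrt N$ points on a great circle through $x$ all fall in a slab of width $1/N$ with probability $\Omega(1/N)$.

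### 3.4 The 1-2-3-many sketch with ring wiring

#### 3.4.1 Frequency estimation

**Assumption 1** *Observations and queries belong to a set $X$ of at most $N$ unit vectors, fixed before $M$ is drawn. Distinct $x,v\in X$ satisfy $\|x-v\|\ge\gamma$ and $s_p(x,v)\le\xi$.*

**Theorem 3** *For every $0<\gamma\le1$ and $a\ge1$ there is a constant $C\ge1$ for which the following holds. Take any $Q$, $p$ and $\beta$ as above. Let $N\ge2$, $1\le q\le N$ and $N^{-a}\le\delta<1$, and put $u=\ln(6q/\delta)$. There is a ring wiring with*
$$k\le\frac{Cu}{\beta},\qquad m\le\frac{CN\sqrt{\ln(6/\delta)}}{\beta p}$$
*that has the following property for every $X$ satisfying Assumption 1 with $\xi\le\beta/(Cu)$.*

*Fix any $q$ queries in $X$. With probability at least $1-\delta$, after every sequence of observations from $X$, the estimate for each query equals the number of times it has been observed.*

The count may be zero. The sequence may have any length and may be chosen with knowledge of $M$. Neither $k$ nor $m$ depends on the dimension.

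**Corollary 4** *Fix $0\le\rho<1$, $\beta$ and $a$. For items with pairwise inner products at most $\rho$, the guarantee of Theorem 3 holds with a Gaussian base distribution and*
$$m=O\Big(N\,\ln^{\kappa}(6q/\delta)\,\sqrt{\ln(6/\delta)}\Big).$$
*In particular, $m=O(N\log^\kappa N)$ and $k=O(\log N)$ suffice to count all $N$ items exactly with probability $0.99$.*

In the binary example, with $\rho$ and $d_1/d$ fixed, we can take $c=O(\log\log N)$. Theorem 3 then gives $m=N\,\mathrm{polylog}\,N$ as well.

The classical counting argument for membership testers¹⁰ shows that only logarithmic factors remain to be gained.

**Proposition 5** *Let $1\le q\le N/2$, $0<\delta\le1/8$ and $d\ge N^2/\delta$. Suppose that some $k$ and some distribution over $m\times d$ matrices give the guarantee in the last sentence of Theorem 3 for every set of $N$ coordinate vectors and every $q$ queries among them. Then*
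$$m\ge\frac N2\log_2\frac{q}{8\delta}-1 .$$

We do not know whether the power of the logarithm in Corollary 4 must grow with $\rho$. The improvement is asymptotic: our constant $C$ is exponential in a polynomial in $a/\gamma$. The construction also uses a small $\sigma$, inverse polynomial in $N$ and $d$ in the two examples. We make no claim that insect circuits are wired this way.

#### 3.4.2 Bounded precision

In the precision model of ref. 1, an update is exact while the weight exceeds a fixed floor, and otherwise returns a nonnegative value no larger than the weight. Suppose the floor is below $e^{-\beta F}$ for an integer $F$. The proof of Lemma 9 below is then unchanged for counts $f\le F$. For $f>F$, every weight in the query's tag is at most $e^{-\beta F}$. Thus Theorem 3 holds with the conclusion $\min(\hat f,F)=\min(f,F)$.

#### 3.4.3 Noisy repetitions

With several rings, the sectors are wide enough that repetitions need not be identical.

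**Theorem 6** *Fix $0\le\rho<1$, $0<\beta\le1$ and $0<\epsilon\le1/2$, and let $r=\lceil1/\epsilon\rceil$. For all sufficiently large $N$ and every $n\ge1$, there is a wiring with $r$ rings and $m=O(N(\log N)^{\kappa+1+r/2})$ cells for which the following holds.*

*Let $X$ be a set of at most $N$ unit vectors with pairwise inner products at most $\rho$. Fix $n$ observations and a query, each a unit vector within distance $N^{-4\epsilon}/\sqrt{\ln(n+2)}$ of an item of $X$. With probability at least $1-N^{-\epsilon}$, the estimate equals the number of observations that belong to the query's item.*

## 4. Note 3: Proof details

We write $P_E$ for orthogonal projection onto $E$ and use four standard facts.

- **(F1)** A Gaussian variable with standard deviation $\lambda$ lies in a given interval of length $2h$ with probability at most $h/\lambda$.
- **(F2)** A standard Gaussian in one or two dimensions has norm above $y$ with probability at most $e^{-y^2/2}$.
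- **(F3)** A $\lambda$-separated subset of the unit ball of $\mathbb R^\ell$ has at most $(1+2/\lambda)^\ell$ points. In particular, the unit sphere has a $1/2$-net of size at most $5^\ell$.
- **(F4)** A binomial variable $Y$ with mean $\mu$ satisfies $\Pr(Y\le\mu/2)\le e^{-\mu/8}$, and $\Pr(Y\ge y)\le2^{-y}$ for $y\ge6\mu$.

### 4.1 Proof of Lemma 1

All unit vectors have the same threshold $\tau$, and $\tau\ge1$ because $p\le0.1$. The probability that two standard normal variables both exceed $\tau$ increases with their correlation (Slepian's inequality), so we may assume $x\cdot v=\rho$.

The exponent of the joint density is concave. Bounding it by its tangent plane at $(\tau,\tau)$ and integrating gives
$$p\,s_p(x,v)\le\frac{(1+\rho)^2}{2\pi\tau^2\sqrt{1-\rho^2}}\;e^{-\tau^2/(1+\rho)}.$$
For $\tau\ge1$, the Gaussian tail satisfies $p\ge e^{-\tau^2/2}/(\sqrt{8\pi}\,\tau)$. Hence $e^{-\tau^2/(1+\rho)}\le8\pi\tau^2p^{2/(1+\rho)}$. The lemma follows because $2/(1+\rho)=1+1/\kappa$. $\square$

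### 4.2 Witness directions

In this section and the next, $X$ is as in Theorem 2, and
$$\eta=\gamma^2/100,\qquad c=\eta^2/8 .$$
We may assume that $N$ exceeds any constant $N_0(\gamma,a,r)$, since smaller $N$ are covered by taking $C_0\ge N_0$.

We first give almost every point a *witness*: a vector that correlates with the point, chosen so that no low-dimensional subspace correlates with many witnesses.

**Lemma 7 (Witnesses)** *There are a set $X_0\subseteq X$ and vectors $\tilde v$, for $v\in X\setminus X_0$, such that:*

*(a) $\|\tilde v\|\le1$ and $\tilde v\cdot v\ge\gamma^2/8$.*

*(b) Say that a subspace $E$ **exposes** $v$ if $v\in X_0$ or $\|P_E\tilde v\|\ge2\eta$. Then every subspace of dimension at most $c\ln N$ exposes at most $N^{1-c}$ points.*

PROOF: Let $\operatorname{rad}(T)\le1$ be the radius of the smallest ball containing $T\subseteq X$. Partition $X$ into clusters by repeatedly removing a nonempty subset $T$ of the remaining points that maximizes
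$$|T|\,N^{-\operatorname{rad}(T)^2/2}.$$
Comparison with the set of all remaining points shows that each cluster takes at least a fraction $N^{-1/2}$ of them. So there are at most $1+\sqrt N\ln N$ clusters.

Let $\mu$ be the center of the smallest ball containing a cluster $T$. It lies in the convex hull of $T$, so $\|\mu\|\le1$. At most one point of $T$ is at distance less than $\gamma/2$ from $\mu$; put that point in $X_0$. For every other $v\in T$, set $\tilde v=v-\mu$. Then $\|\tilde v\|\le1$ and
$$\tilde v\cdot v=1-\mu\cdot v\ge\tfrac12\|v-\mu\|^2\ge\gamma^2/8 ,$$
which proves (a).

For (b), fix a unit vector $e$ and let $T'=\{v\in T:(v-\mu)\cdot e\ge\eta\}$. Every $v\in T'$ satisfies
$$\|v-\mu-\eta e\|^2\le\operatorname{rad}(T)^2-\eta^2 .$$
The maximality of $T$ therefore gives $|T'|\le|T|N^{-\eta^2/2}=|T|N^{-4c}$. Summing over clusters, at most $N^{1-4c}$ witnesses have $\tilde v\cdot e\ge\eta$.

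If $\|P_E\tilde v\|\ge2\eta$, then $\tilde v\cdot e\ge\eta$ for some $e$ in a $1/2$-net of the unit sphere of $E$. By (F3), such a net needs at most $5^{c\ln N}\le N^{2c}$ points. Thus $E$ exposes at most $1+\sqrt N\ln N+N^{1-2c}\le N^{1-c}$ points. $\square$

### 4.3 Proof of Theorem 2

Set
$$J=\Big\lceil\frac{6a}{c}\Big\rceil,\qquad t=\Big\lceil\frac{cu}{2a}\Big\rceil,\qquad D=\frac{4e^{4a/c}u}{\eta^r},\qquad K=\Big(\frac3\eta\Big)^{J}\Big(\frac5\gamma\Big)^{J+1}.$$
Then $t\le u$, and $t+J\le c\ln N$ for large $N$. Since $tK+D=O(u)$, it suffices to show that $\Pr(|A|\ge tK+D)\le e^{-u}$.

Points of $X$ within distance $\eta$ of a subspace $E$ have $\gamma/2$-separated projections onto it. By (F3),
$$\big|\{v\in X:\operatorname{dist}(v,E)<\eta\}\big|\le(5/\gamma)^{\dim E}.\tag{2}$$

**Chains.** For a sequence $v_1,\dots,v_\ell\in X$, write $E_i=\operatorname{span}(x,v_1,\dots,v_i)$. Call the sequence a *chain* if $\operatorname{dist}(v_i,E_{i-1})\ge\eta$ for every $i$. Step $i$ is *marked* if $E_{i-1}$ exposes $v_i$, and *unmarked* otherwise. These notions do not depend on the Gaussian vectors.

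Let $g$ be standard Gaussian in $x^\perp$. Given $g\cdot v_1,\dots,g\cdot v_{i-1}$, the variable $g\cdot v_i$ is Gaussian with standard deviation $\operatorname{dist}(v_i,E_{i-1})$. By (F1), every chain therefore satisfies
$$\Pr(v_1,\dots,v_\ell\in A)\le\prod_{i=1}^\ell\pi_{v_i},\qquad\text{where }\pi_v=(h_v/\eta)^r.\tag{3}$$
The hypotheses on the widths and Lemma 7(b) give, for large $N$ and $\dim E\le c\ln N$,
$$\sum_{v\in X}\pi_v\le\frac{u}{\eta^r},\qquad\sum_{v\text{ exposed by }E}\pi_v\le\frac{a\ln^2N}{\eta^rN^{c}}\le\frac{N^{-c/2}}4.\tag{4}$$

**Two unlikely events.** Let $\mathcal H$ be the event that $A$ contains a chain of length $J+1$ whose last $J$ steps are marked. Sum (3) over these chains, starting with the last point, and apply (4). For large $N$,
$$\Pr(\mathcal H)\le u\eta^{-r}N^{-cJ/2}\le N^{-2a}\le e^{-2u}.$$

Call a chain *terminal* if it has length at most $t+J$ and has either $t$ unmarked steps or $J$ marked steps. Give a chain with $i$ unmarked steps the weight $D^{-i}$, and let $Z$ be the total weight of the terminal chains contained in $A$.

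Fix a pattern of $i$ unmarked and $j$ marked steps, with $i+j\le t+J$. By (3) and (4), the chains in $A$ with this pattern have expected total weight at most
$$\Big(\frac{e^{-4a/c}}4\Big)^{i}\Big(\frac{N^{-c/2}}4\Big)^{j}.$$
If $i=t$ or $j=J$, this is at most $4^{-(i+j)}e^{-2u}$. There are $2^\ell$ patterns of length $\ell\ge1$, so $\mathbb EZ\le e^{-2u}$.

By Markov's inequality, the probability that $\mathcal H$ occurs or $Z\ge1$ is at most $2e^{-2u}\le e^{-u}$. It remains to prove a deterministic statement: if $\mathcal H$ does not occur and $|A|\ge tK+D$, then $Z\ge1$.

**Growing a chain.** Fix such a set $A$. We grow a chain inside it, starting from the empty chain, whose span is $\operatorname{span}(x)$. When the current span is $E$, call $v\in A$ *covered* if $\operatorname{dist}(v,E)<\eta$. Repeat the following until the chain is terminal.

- If $E$ exposes an uncovered point of $A$, append the first such point in a fixed ordering. This step is marked.
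- Otherwise call the state *clean*, and append a uniformly random uncovered point of $A$. This step is unmarked.

We claim that at most $iK$ points are covered at the $i$th clean state. At most $t$ clean states occur, so the claim leaves at least $D$ choices at each. The process then always reaches a terminal chain, and it produces any particular one with probability at most its weight. These probabilities sum to 1, so $Z\ge1$.

**Proof of the claim.** Fewer than $J$ marked steps precede any clean state. The span at the first clean state thus has dimension at most $J$, and it covers at most $K$ points by (2).

Let $E\subset E'$ be the spans at two consecutive clean states, and write $E'=E\oplus F$ with $F\perp E$. Then $\dim F\le J$. Let $V$ be the set of points covered by $E'$ but not by $E$. We must show that $|V|\le K$. Since the earlier state was clean, every $v\in V$ has a witness, and $\|P_E\tilde v\|<2\eta$.

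By (F3), we can divide $V$ into at most $(3/\eta)^J$ classes, each with a representative $y\in V$ such that all its members satisfy $\|P_F(v-y)\|\le\eta$. The components of $v-y$ in $E$, $F$ and $(E')^\perp$ have norms at most $2$, $\eta$ and $2\eta$, respectively. Consequently
$$\tilde v\cdot(v-y)\le2\eta\cdot2+\eta+2\eta=7\eta .$$
Lemma 7(a) now gives $\tilde v\cdot y\ge\gamma^2/8-7\eta\ge2\eta$. So every subspace containing $y$ exposes the whole class.

Suppose a class had more than $(5/\gamma)^{J+1}$ members. Its representative $y$ forms a chain of length one, because $\operatorname{dist}(y,E)\ge\eta$ and $x\in E$. By (2), we could extend this chain $J$ times using members of the class. All these steps would be marked, so $\mathcal H$ would occur. Hence every class has at most $(5/\gamma)^{J+1}$ members, and $|V|\le K$. $\square$

### 4.4 Tags under ring wiring

Suppose that $\|\zeta_j\|\le R$ for all $j$. Say that a unit vector $v$ *has margin* if $|(\phi_b-\phi_{b'})\cdot v|>2\sigma R$ for all neighboring labels $b,b'$.

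**Lemma 8 (Routing)** *Suppose that $v$ has margin, and that the label $b$ and each of its neighbors are carried by at least $k$ cells. If $b(v)=b$, the tag of $v$ consists of $k$ cells of label $b$ with the largest values of $\zeta_j\cdot v$. If $b(v)\ne b$, it contains no cell of label $b$.*

PROOF: Call $\phi_{b'}\cdot v$ the score of label $b'$. Suppose $b'$ differs from $b(v)$ in ring $i$. Moving one step around that ring toward $G_iv$ does not increase the angle to $G_iv$, so it does not lower the score. By the margin condition, it raises the score by more than $2\sigma R$.

Thus every label other than $b(v)$ trails one of its neighbors, and hence also $b(v)$, by more than $2\sigma R$. The terms $\sigma\zeta_j\cdot v$ have magnitude at most $\sigma R$ and cannot reverse such a gap. Both statements follow. $\square$

**Lemma 9 (Readout)** *Suppose that $f$ observations have the same tag as the query, and that all other observations together touch at most $\beta k/4$ cells of this tag. Then the estimate is $f$.*

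PROOF: Every weight in the tag is at most $e^{-\beta f}$, and at least $(1-\beta/4)k$ of them equal this value. Since $-\ln(1-\beta/4)\le\beta/3$, the quantity (1) lies in $[f,f+1/3]$. $\square$

### 4.5 Proofs of Theorem 3 and Corollary 4

Let $u_0=\ln(6/\delta)$, and note that $1\le u_0\le u\le(a+4)\ln N$. Take $C_0$ from Theorem 2 with parameters $(\gamma,a+4,1)$, and set
$$k=\Big\lceil\frac{24C_0u}{\beta}\Big\rceil,\qquad B=8+\Big\lceil\frac{24N\sqrt{u_0}}{u}\Big\rceil,\qquad m=\Big\lceil\frac{2kB}{p}\Big\rceil .$$
For a large enough $C=C(\gamma,a)$, these meet the stated bounds and $\xi\le\beta/(72C_0u)$. Choose $R>0$ with $\Pr(\|\zeta\|>R)\le\delta/(12m)$, and set $\sigma=\delta/(6RNB^2)$.

**Events common to all queries.** Each of the following fails with probability at most $\delta/6=e^{-u_0}$:

- (i) $\sum_{v\in X}\|Gv\|\le3N\sqrt{u_0}$.
- (ii) $\|Gv\|^2\le2(u_0+\ln N)$ for all $v\in X$.
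- (iii) All $\|\zeta_j\|\le R$, and every $v\in X$ has margin.

For (i), we have $\mathbb E\exp(\|Gv\|^2/4)=2$. By Jensen's inequality, the average $Y$ of the norms $\|Gv\|$ satisfies $\mathbb E\exp(Y^2/4)\le2$. Hence $\Pr(Y>3\sqrt{u_0})\le2e^{-9u_0/4}\le e^{-u_0}$.

For (ii), apply (F2) and a union bound.

For (iii), the norm condition fails with probability at most $\delta/12$. Each of the at most $NB$ variables $(\phi_{b+1}-\phi_b)\cdot v$ has standard deviation $2\sin(\pi/B)\ge4/B$. By (F1), some margin fails with probability at most $NB^2\sigma R/2=\delta/12$.

**Few items share the query's sector.** Fix a query $x$, and let $S=\{v\in X:b(v)=b(x)\}$. Put $e=Gx/\|Gx\|$, let $e^\perp$ be its rotation by a right angle, and define
$$g=G^{\mathsf T}e^\perp,\qquad g'=G^{\mathsf T}e .$$
We have $g\cdot x=0$, and the restriction of $G$ to $x^\perp$ is independent of $Gx$. By rotation invariance, $g$ is standard Gaussian in $x^\perp$ and is independent of $g'$.

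If $v\in S$, the angle between $Gv$ and $Gx$ is at most $2\pi/B\le\pi/4$. Since $\tan(2\pi/B)\le8/B$,
$$|g\cdot v|\le h_v:=\frac8B|g'\cdot v|\le\frac8B\|Gv\|.\tag{5}$$
Under (i) and (ii), these widths satisfy
$$\sum_{v\in X}h_v\le u,\qquad \max_{v\in X}h_v\le\frac{u\sqrt{2+2\ln N}}{3N}\le\frac{(a+4)\ln^2N}{N}.$$
The widths depend only on $g'$, so Theorem 2 applies conditionally on any $g'$ for which these bounds hold. The probability that (i) and (ii) hold but $|S|>C_0u$ is therefore at most $e^{-u}$.

**Few cells are shared within the sector.** Now condition on any $G$ with $|S|\le C_0u$. The pairs $(b_j,\zeta_j)$ remain i.i.d. with their original distribution. Call cell $j$ a *candidate* for $v\in S$ if $b_j=b(x)$ and $\zeta_j\cdot v\ge\tau_v$.

The number of candidates for $v$ is binomial with mean at least $mp/B\ge2k$. The same is true of the number of cells with any given label. By (F4), every $v\in S$ has at least $k$ candidates, and both neighbors of $b(x)$ are carried by at least $k$ cells, except with probability
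$$(C_0u+2)e^{-k/4}\le e^{-u}.$$

The number of cells that are candidates both for $x$ and for another item of $S$ is binomial, with mean at most
$$m\cdot C_0u\cdot\frac{p\xi}{B}\le3kC_0u\xi\le\frac{\beta k}{24}.\tag{6}$$
By (F4), it exceeds $\beta k/4$ with probability at most $2^{-\beta k/4}\le e^{-u}$.

**Conclusion.** Over all $q$ queries, the failure probabilities sum to at most $3\delta/6+3qe^{-u}=\delta$. Suppose no failure occurs. By Lemma 8, the tags of items outside $S$ avoid the label $b(x)$, and the tag of each item in $S$ consists of candidates for that item. So at most $\beta k/4$ cells of $z(x)$ belong to the tag of any other item. This property does not involve the sequence of observations, and Lemma 9 gives Theorem 3.

For Corollary 4, take $\gamma=\min(1,\sqrt{2-2\rho})$ and $p=(\beta/(CC_\rho u))^\kappa\le1/16$. Lemma 1 gives $s_p\le\beta/(Cu)$, so Theorem 3 applies. $\square$

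### 4.6 Proof of Proposition 5

Draw $N$ coordinate vectors independently and uniformly. Observe the first $N-q$ once each, and use the remaining $q$ as queries. The vectors are distinct except with probability at most $N^2/d\le\delta$.

Let $U$ be the set of coordinate vectors whose tags consist entirely of updated cells, and let $\alpha=|U|/d$. Any query in $U$ receives an estimate of at least 1. The assumed guarantee therefore implies
$$\mathbb E\big[1-(1-\alpha)^q\big]\le2\delta .$$
When $\alpha\ge8\delta/q$, the quantity in brackets is at least $1-e^{-8\delta}\ge4\delta$. Hence $\Pr(\alpha<8\delta/q)\ge1/2$.

For fixed $M$ there are at most $2^m$ possible sets $U$, and the one that occurs contains all $N-q$ observations. A union bound gives $\Pr(\alpha<8\delta/q)\le2^m(8\delta/q)^{N-q}$. Comparing the two bounds and using $N-q\ge N/2$ finishes the proof. $\square$

### 4.7 Proof of Theorem 6

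Take $Q=N(0,I_d)$, $u=\ln N$, $\omega=N^{-3\epsilon}$ and $\gamma=\min(1,\sqrt{2-2\rho})$. Let $C_0$ come from Theorem 2 with parameters $(\gamma,1,r)$. Define $p$ by $4C_\rho p^{1/\kappa}=\beta/(72C_0u)$, let $\tau$ be the corresponding threshold, and set
$$k=\Big\lceil\frac{24C_0u}{\beta}\Big\rceil,\qquad B=\big\lceil20N^{1/r}\sqrt u\,\big\rceil,\qquad m=\Big\lceil\frac{2kB^r}{p}\Big\rceil .$$
This $m$ has the stated order. The *copies* of an item $v$ are $v$ itself and the observations or query that belong to it. Let $x$ be the query's item.

**Noise has small projections.** By (F2), with probability $1-O(1/N)$, every item $v$, copy $v'$ of $v$, ring $i$ and cell $j$ satisfy
$$\|G_iv\|\le2\sqrt u,\qquad\|G_i(v'-v)\|\le\omega,\qquad|\zeta_j\cdot(v'-v)|\le\omega .$$
Indeed, the first inequality fails with probability at most $N^{-2}$ for each $i$ and $v$. The other two involve at most $(n+1)(m+r)$ nontrivial events, each failing with probability at most $(n+2)^{-N^{2\epsilon}/2}$.

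Choose $R$ with $\Pr(\|\zeta\|>R)\le1/(mN)$, and let $\sigma=1/(RN(N+n+1)B^2)$. As in (iii) above, all $\|\zeta_j\|\le R$ and all copies have margin, with probability $1-O(1/N)$.

**Other items touch few cells.** Let $S$ be the set of items that have a copy in sector $b(x)$. Construct $g_i$ from $G_i$ as in Section 4.5. For $v\in S$, applying (5) to such a copy gives, for large $N$,
$$|g_i\cdot v|\le\frac8B(2\sqrt u+\omega)+\omega\le N^{-1/r}\qquad(1\le i\le r).$$
Theorem 2 with $h_v=N^{-1/r}$ shows that $|S|\le C_0u$ with probability $1-O(1/N)$.

Condition on the ring matrices, which determine $S$. As before, with probability $1-O(1/N)$, every $v\in S$ has at least $k$ candidates and all $2r$ neighbors of $b(x)$ are carried by at least $k$ cells.

Consider a cell $j$ of label $b(x)$ in the tag of a copy $v'$ of $v$. Lemma 8 implies that $v\in S$ and $\zeta_j\cdot v'\ge\tau-\omega$, so $\zeta_j\cdot v\ge\tau-2\omega$. The Gaussian tail probability at $\tau-2\omega$ is at most $p+\omega\le2p\le0.1$. By Lemma 1, a row passes this lower threshold for two given distinct items with probability at most
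$$C_\rho(2p)^{1+1/\kappa}\le\frac{p\beta}{72C_0u}.$$
The calculation (6) thus applies with the lower threshold and with $B^r$ in place of $B$. With probability $1-O(1/N)$, copies of other items touch at most $\beta k/4$ cells of $z(x)$.

**All copies of $x$ have the same tag.** The sector boundaries of each ring lie on at most $B$ lines through the origin. By (F1), some $G_ix$ is within $\omega$ of one of these lines with probability at most $rB\omega$. Otherwise all copies of $x$ have sector $b(x)$.

Again by (F1), the expected number of pairs of cells $j,l$ of label $b(x)$ with $|(\zeta_j-\zeta_l)\cdot x|\le2\omega$ is at most $(3k/p)^2\omega$. If there is no such pair, all copies of $x$ rank these cells in the same order. By Lemma 8, they then have the same tag.

The total failure probability is $O(1/N)+N^{-2\epsilon}\,\mathrm{polylog}\,N$, which is at most $N^{-\epsilon}$ for large $N$. Lemma 9 completes the proof. $\square$
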